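# Which missing-label models can be learned efficiently in high dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sensor overlooks small events, a recorded zero may be a true zero or a lost label, and the likelihood is not convex. Song, Raskutti and Willett proved guarantees for one such model under light missingness and left other models as an open challenge. We characterize the efficiently learnable models among all those in which the label depends on $s$ of $p$ features through a fixed number of linear indices. The features may follow any unknown sub-Gaussian law.

Call a prior on the indices *hidden* if the label depends on the indices but never changes their posterior mean. If the model has no hidden prior, a linear-time algorithm predicts accurately from $O(s\log(ep/s))$ observations, even under slight misspecification. In regular models, a nearly linear-time estimator then has squared error $O(s\log(ep/s)/n)$. If the model has a hidden prior, the same prediction task needs $s^{2-o(1)}$ observations in polynomial time, under a bipartite planted clique conjecture. For statistical query algorithms the dichotomy is unconditional.

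We also determine exactly which occurrence–magnitude models have hidden priors. The amount of missingness plays no role: a barrier requires both a sensor that is blind below some size and a power-law tail.

## 1 Introduction

Labels are often lost for a reason connected to their value. A satellite does not register a fire that is too small, and the database then shows the same zero as for a place that never burned. Song, Raskutti and Willett (2021) describe such data by a logistic model for occurrence, an exponential model for magnitude, and the detection probability $\Gamma(y)=1-e^{-\lambda_\epsilon y}$. They show that gradient descent on the likelihood reaches squared error of order $p\log n/n$, provided few labels are lost (their assumption A4). They sketch an extension to sparse parameters and ask how far the approach carries to other missing-label models.

An analysis of the likelihood surface cannot settle this question, because it concerns one algorithm. We ask when *any* efficient algorithm succeeds at the statistical sample size $s\log(ep/s)$. The answer is a condition that does not involve the features. Let $\eta$ be the vector of linear indices, here one for magnitude and one for occurrence, and let $Z$ be the recorded label. The only obstruction is a prior on $\eta$ under which $Z$ depends on $\eta$ and yet

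$$\mathbb E[\eta\mid Z]=\mathbb E[\eta].$$

By this criterion the model of Song et al. is tractable at every level of missingness. So is every magnitude law, as long as no size is invisible to the sensor. A threshold sensor observing Pareto magnitudes is not tractable. That case is close to the motivating application, since fire sizes are commonly described by power laws (Malamud et al., 1998). Its difficulty disappears if one is told which zeros are false.

### 1.1 Related Work

**Missing and truncated labels:** Efficient methods are known for individual models. Examples are sparse positive-unlabeled regression with a constant labeling rate (Song and Raskutti, 2020) and truncated regression with Gaussian errors (Daskalakis et al., 2020; Kouridakis et al., 2026). Erasing the magnitudes from the model of Song et al. gives the double logistic model of Furmańczyk et al. (2023), for which we prove a computational barrier.

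**Index models:** The inverse regression $\mathbb E[\eta\mid Z]$ goes back to Li (1991). For Gaussian features, its higher-order versions determine the cost of efficient learning (Damian et al., 2024, 2025), and Wang et al. (2019) exhibit an $s$ versus $s^2$ gap. Recent work treats spherically invariant features (Latourelle-Vigeant and Misiakiewicz, 2026) and log-concave features (Diakonikolas, Kane and Ma, 2026). For general features, the standard guarantees require a monotone link (Kakade et al., 2011; Yang et al., 2016) or a benign landscape (Mei et al., 2018). Our criterion is necessary and sufficient, and it covers all continuous label laws.

**Calibration and boosting:** Algorithm 1 is the multicalibration procedure of Hébert-Johnson et al. (2018) with sparse linear tests. Globus-Harris et al. (2023) relate the accuracy of multicalibration to a weak learning condition, and Gollakota et al. (2023) use related ideas for monotone single-index models. Algorithm 2 uses iterative hard thresholding with an enlarged support, as in Jain et al. (2014).

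**Computational lower bounds:** Our reduction uses the Gaussianization of Ma and Wu (2015) and the Bernoulli rotations of Brennan and Bresler (2020), who obtained $s^2$ barriers for sparse mixtures and several specific regression problems. The new step is to draw the rotation from the posterior of a hidden prior. Our query bound follows the hidden-direction method of Diakonikolas, Kane and Stewart (2017). Duality between moment matching and polynomial certificates is also used by Diakonikolas, Ma, Ren and Tzamos (2025).

### 1.2 Contributions

1. An exact description of the occurrence–magnitude models that have hidden priors (Theorem 1).
2. For every model without hidden priors, linear-time prediction from $O(s\log(ep/s))$ observations (Theorem 2), and estimation at rate $s\log(ep/s)/n$ if the model is regular (Theorem 3).
3. For every other model, hardness below $s^2$ observations, by reduction from bipartite planted clique (Theorem 4) and unconditionally for statistical queries (Theorem 5).
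4. Examples showing that the content of a label decides its computational cost, including an $s^3$ query barrier for Pareto magnitudes (Proposition 1).

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The map $H_s$ keeps the $s$ entries of a vector, or the $s$ columns of a matrix, that are largest in norm. We write $\|c\|_{(s)}=\|H_s(c)\|$, which is itself a norm. The logistic function is $\sigma$, total variation distance is TV, and

$$\Delta_n=s\log(ep/s)/n,\qquad 1\le s\le p.$$

Constants $C,c$ may depend on the model and other fixed quantities, but never on $n,p,s$. Running times count arithmetic operations and evaluations of the functions $F_j$ below and their gradients.

## 2 Model and Algorithm

### 2.1 Problem Set-up

A *model* is a family $(P_\eta)_{\eta\in\mathbb R^k}$ of laws on $\mathbb R$, with $k$ fixed. We assume the following throughout.

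**A1.** The map $\eta\mapsto P_\eta$ is continuous in total variation.

Let $t_1,t_2,\dots$ list the rationals, and put $T_j=\mathbb 1\{Z\le t_j\}$ and $F_j(\eta)=P_\eta(Z\le t_j)$. We observe $n$ independent copies of $(X,Z)$, where $X\in\mathbb R^p$ may include an intercept. Their law is *$\delta$-specified* with parameter $W_0\in\mathbb R^{k\times p}$ if

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Z\mid X),\,P_{W_0X}\big)\le\delta .$$

The case $\delta=0$ is exact specification. The error of a predictor $g:\mathbb R^p\to[0,1]$ at threshold $t_j$ is $\mathrm{err}_j(g)=\mathbb E|g(X)-F_j(W_0X)|$.

Our main example is the *occurrence–magnitude model*, in which $\eta=(u,v)=(\beta^\top X,\theta^\top X)$. An event occurs with probability $\sigma(v)$. Its size $Y$ is such that $\log Y-u$ has a density $f$, whose survival function $S$ is positive everywhere. The event is detected with probability $\Gamma(Y)$, where $\Gamma$ is nondecreasing and not identically zero. We record $Z=Y$ for a detected event and $Z=0$ otherwise. On $\{Z>0\}$, therefore, $\log Z$ has sub-density

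$$\sigma(v)\,\Gamma(e^t)\,f(t-u).\tag{1}$$

A1 holds because translation is continuous in $L^1$. Song et al. take $f(t)=\exp(t-e^t)$ and $\Gamma(y)=1-e^{-\lambda_\epsilon y}$.

### 2.2 Hidden priors

**Definition.** Let $A$ be a sub-Gaussian law on $\mathbb R^k$, and draw $\eta\sim A$ and $Z\mid\eta\sim P_\eta$. We call $A$ a *hidden prior* if $P_\eta$ is not almost surely constant and $\mathbb E[\eta\mid Z]=\mathbb E\eta$. Such a prior *hides one moment*. It *hides two moments* if also $\mathbb E[\eta\eta^\top\mid Z]=\mathbb E[\eta\eta^\top]$.

The condition on the mean is equivalent to $\mathrm{Cov}_A(\eta,F_j(\eta))=0$ for all $j$.

**Theorem 1.** *An occurrence–magnitude model has a hidden prior if and only if both of the following hold:*

*(i) $\Gamma$ vanishes on an interval $(0,y_0)$;*

*(ii) some sub-Gaussian random variable $\Xi$, not almost surely zero, satisfies*

$$\mathbb E[\Xi\,S(t-\Xi)]=0\quad\text{for all large }t.\tag{2}$$

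*Condition (ii) implies $S(t)\ge e^{-Ct}$ for large $t$, so the tail of $Y$ is at least as heavy as a power law. If $\log S$ is concave, (ii) holds exactly when the tail is Pareto, that is, $S(t)=ce^{-\alpha t}$ for large $t$.*

Under (i) and (ii), a rise in magnitude can be offset by a fall in occurrence, so that the label favors neither direction. All proofs are in the Supplementary Material.

### 2.3 Algorithm

The first algorithm looks for a sparse linear trend in the residuals among points that currently receive nearly the same prediction. It uses the model only through its tuning constants, so it needs neither $f$ nor $\Gamma$ as input. The constant $K$ comes from A2 below.

> **Algorithm 1 (prediction).** Given integers $J\ge1$ and $M\ge2$, put $\tau=M^{-J-1}$. Divide the data into $d=\lceil JK^2/\tau^2\rceil$ equal batches. Write $\tilde x=(1,x)$ and start from $g=(g_1,\dots,g_J)=0$. For each batch:
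>
> 1. Cut $[0,1]^J$ into $M^J$ cubes of side $1/M$. Call their preimages under $g$ *cells*.
> 2. For each cell $\mathcal C$ and each $j\le J$, compute the batch average $\hat c_{\mathcal C,j}$ of $\mathbb 1_{\mathcal C}(X)\{T_j-g_j(X)\}\tilde X$.
> 3. Choose $(\mathcal C,j)$ maximizing $\|\hat c_{\mathcal C,j}\|_{(s)}$. If the maximum is at most $3\tau$, stop.
> 4. Let $a$ be the unit vector along $H_s(\hat c_{\mathcal C,j})$. Add $(\tau/K^2)\mathbb 1_{\mathcal C}(x)\,a^\top\tilde x$ to $g_j$ and clip the result to $[0,1]$.
>
> Return $g$.

The second algorithm uses the model to turn $g$ into a parameter estimate. Write $F=(F_j)_{j\le J_1}$ and $T=(T_j)_{j\le J_1}$. Let $G(\eta)$ be the pseudo-inverse of the Jacobian $\nabla F(\eta)$ if $\|\eta\|\le R$, and zero otherwise.

> **Algorithm 2 (estimation).**
>
> 1. Run Algorithm 1 on half of the data. Let $\hat\eta(x)$ minimize $\sum_{j\le J_2}|F_j(\cdot)-g_j(x)|$ over a fixed finite grid.
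> 2. Let $\widehat{\mathbb E}$ average over the other half. Starting from $W=0$, take $\lceil C\log n\rceil$ steps
> $$W\leftarrow H_{s'}\Big(W-\tfrac1{2K^2}\widehat{\mathbb E}[\varrho\,X^\top]\Big)\tag{3}$$
> with residual $\varrho=WX-\hat\eta(X)$.
> 3. Take $\lceil C\log n\rceil$ further steps with $\varrho=G(\hat\eta(X))\{F(WX)-T\}$.
> 4. Return the projection $\widehat W$ of $W$ onto $\{\|W\|\le r\}$.

The level $s'=O(s)$, the grid and the remaining constants are specified in Section A.3.

## 3 Theoretical Guarantees

**A2.** (Design and sparsity) For some $K\ge1$, $\mathbb E\exp\{(a^\top X)^2/K^2\}\le2$ for every unit vector $a$. The matrix $W_0$ has at most $s$ nonzero columns, and $\|W_0\|\le r$.

**A3.** (Regularity) The map $\eta\mapsto P_\eta$ is injective. Each $F_j$ has a bounded continuous gradient, and these gradients span $\mathbb R^k$ at every $\eta$.

The law of $X$ is unknown and may be discrete, skewed or dependent across coordinates. A3 is needed only for parameter estimation.

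**Theorem 2.** *Suppose the model has no hidden prior. For every $K,r,\epsilon>0$ and all sufficiently large $J$, there are $M,C$ and $\delta>0$ with the following property. On every $\delta$-specified law satisfying A2, Algorithm 1 runs in time $O(np)$ and, with probability at least $1-C\Delta_n$,*

$$\max_{j\le J}\mathrm{err}_j(g_j)\le\epsilon .$$

**Theorem 3.** *Suppose the model has no hidden prior and satisfies A3. Given $K,r,\lambda>0$, Algorithm 2 can be tuned to run in time $O(np\log n)$ and satisfy*

$$\mathbb E\|\widehat W-W_0\|^2\le C\,\frac{s\log(ep/s)}n$$

*on every exactly specified law that satisfies A2 and $\mathbb E XX^\top\succeq\lambda I$.*

Without a time limit, $O(s\log(ep/s))$ observations suffice for prediction in *every* model. Indeed, by A1 and A2, a Euclidean net of the parameter set gives an $\epsilon$-net in $L^2$ of the functions $F_j(Wx)$, of size $e^{Cs\log(ep/s)}$. Least squares over this net succeeds by Hoeffding's inequality and a union bound. The next two lower bounds are therefore computational.

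The first rests on the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020).

**Conjecture.** *Consider a binary matrix with $p_0$ columns and $n_1=k_1R_1$ rows, the rows divided into $k_1$ groups of size $R_1$. Under the null hypothesis the entries are independent fair bits. Under the alternative, one row from each group and $s_0$ columns are chosen uniformly, and their common entries are set to one. If $n_1$ and $p_0$ are polynomially related, $k_1=o(\sqrt{n_1})$ and $s_0=o(\sqrt{p_0})$, then no polynomial-time test has total error at most $1/2$ for all large sizes.*

We allow the test polynomial advice. This is used only to supply draws from fixed laws determined by the hidden prior, and is unnecessary when those laws can be sampled efficiently.

**Theorem 4.** *Suppose the model has a hidden prior and the Conjecture holds. Then there are $K,r,j$ and $\epsilon_0>0$ such that, for every $\delta>0$ and $\kappa\in(0,1)$, no polynomial-time algorithm has the following guarantee. For all large $s$, all $p\le s^3$ and all $\delta$-specified laws satisfying A2, it uses at most $s^{2-\kappa}$ observations and, with probability at least $2/3$, returns an efficiently computable $g$ with $\mathrm{err}_j(g)\le\epsilon_0$.*

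Theorems 2 and 4 concern the same task, so together they form a dichotomy.

The next result needs neither a conjecture nor misspecification. A *statistical query* of tolerance $\tau$ is a measurable function $\phi(x,z)\in[-1,1]$, answered by any number within $\tau$ of $\mathbb E\phi$. This tolerance corresponds to a sample size of about $\tau^{-2}$.

**Theorem 5.** *Suppose a prior hides $m\in\{1,2\}$ moments. Then there are $K,r,j,C$ and $\epsilon_0>0$ such that the following holds whenever $Q\ge1$ and*

$$\tau_0:=C\Big(\frac{\log(2Qs)}{\min(s,\sqrt p)}\Big)^{(m+1)/2}\le\epsilon_0 .$$

*For every algorithm making $Q$ queries of tolerance at least $\tau_0$, there are an exactly specified law satisfying A2 and $\mathbb EXX^\top=I$, and valid answers, for which its output has $\mathrm{err}_j\ge\epsilon_0$ with probability at least $0.9$.*

For $p\ge s^2$ and polynomially many queries, the required sample size is thus $s^{m+1}$ up to powers of $\log p$. Under A3 the bound extends to estimation, since $g(x)=F_j(\widehat Wx)$ has error at most $C\|\widehat W-W_0\|$.

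Conversely, Algorithm 1 needs each coordinate of its averages only to accuracy $\tau/\sqrt s$. After truncating the coordinates of $X$ at $C\sqrt{\log(es)}$, this takes $O(p)$ queries of tolerance $c/\sqrt{s\log(es)}$. The dichotomy therefore holds unconditionally for statistical queries.

## 4 Consequences for Missing Labels

**Corollary 1.** *Consider an occurrence–magnitude model in which $f$ is absolutely continuous with integrable derivative. If (i) or (ii) of Theorem 1 fails, then A3 holds, and Algorithm 2 estimates $(\beta,\theta)$ at the rate of Theorem 3.*

This covers every such $f$ when $\Gamma>0$. For every $\Gamma$, including a hard threshold, it covers exponential, gamma, Weibull, log-normal, log-logistic, Lomax and Fréchet magnitudes. There is no condition on the fraction of labels lost.

The rate is minimax. With standard Gaussian features and complete labels, the Kullback–Leibler divergence between $\theta$ and $\theta'$ is at most $\|\theta-\theta'\|^2/8$. The usual Fano argument (Raskutti et al., 2011) then gives the lower bound $c\min(1,\Delta_n)$. For $s=p$ we obtain the rate $p/n$ in the model of Song et al., for every $\lambda_\epsilon>0$.

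Small changes to what is recorded can move a model across the boundary.

**Proposition 1.**

*(a) If $\Gamma$ vanishes near zero and the tail is Pareto, some prior hides two moments. The same is true of an occurrence–magnitude model with a threshold sensor that satisfies A3.*

*(b) If undetected events are recorded as $Z=-1$ instead of $Z=0$, there is no hidden prior for any $f$ and $\Gamma$.*

*(c) In the model of Song et al., there is no hidden prior even if detected sizes are recorded only as below or above a fixed $y_1>0$.*

*(d) If that model records only $\mathbb 1\{Z>0\}$, the conclusion of Theorem 4 holds with $\delta=0$, for designs with $\mathbb EXX^\top\succeq I$.*

By (a) and (b), not knowing which zeros are false can raise the sample size for query algorithms from about $s$ to about $s^3$ or more. By (c) and (d), one bit of information about magnitude separates a tractable problem from a hard one.

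## 5 Discussion and Conclusion

Whether a sparse index model can be learned efficiently at its statistical sample size is decided by a $k$-dimensional property of its labels. Missing-label models have this property unless a blind sensor meets a tail satisfying (2).

The results have three limitations. The constants come from compactness, may be large, and should be expected to deteriorate near a model with a hidden prior. Theorem 3 assumes that the model is known. Finally, the lower bounds use feature laws built from the hidden prior, so a hard model may still be easy for a particular design. It remains open to find the exact sample exponent of each hard model, and to prove Theorem 4 with $\delta=0$ in general.

# SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

Let $t_0=\inf\{t:\Gamma(e^t)>0\}$, so that (i) means $t_0>-\infty$.

*Consequences of (ii).* Since $S>0$, the variable $\Xi$ takes both signs. Fix $h>0$ with $\mathbb P(\Xi>h)>0$. The product $\Xi\{S(t-\Xi)-S(t)\}$ is nonnegative, so for large $t$, (2) gives

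$$-S(t)\,\mathbb E\Xi=\mathbb E[\Xi\{S(t-\Xi)-S(t)\}]\ge h\,\mathbb P(\Xi>h)\{S(t-h)-S(t)\}.$$

The right side is positive for arbitrarily large $t$, so $\mathbb E\Xi<0$. The same inequality gives $S(t-h)\le CS(t)$, and hence $S(t)\ge e^{-C't}$ for large $t$.

If $\log S$ is concave, then $\ell(t)=S(t+1)/S(t)$ is nonincreasing. Applying (2) at $t$ and $t+1$ gives

$$\mathbb E[\Xi\,S(t-\Xi)\{\ell(t-\Xi)-\ell(t)\}]=0 .$$

The integrand is nonnegative, so $\ell(t-h)=\ell(t)$ for large $t$. Thus $\ell$ is eventually constant, and the concave function $\log S$ is eventually affine.

Conversely, suppose that for some $h,c>0$,

$$S(t+h)=cS(t)\quad\text{for all large }t,\tag{4}$$

as holds for a Pareto tail. Then (2) is satisfied by $\Xi=\pm h$ with $\mathbb P(\Xi=h)/\mathbb P(\Xi=-h)=c^2$.

*Necessity.* Let $A$ be hidden and $\bar u=\mathbb E_Au$. If $u$ were constant, the event $\{Z>0\}$ would give $\mathrm{Cov}(v,\sigma(v))=0$, and $A$ would be a point mass. So $u$ is not constant.

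Let $\Xi$ have the law of $u-\bar u$ under the probability measure proportional to $\sigma(v)\,dA$. By (1) and $\mathbb E[u\mid Z]=\bar u$, we have $\mathbb E[\Xi f(t-\bar u-\Xi)]=0$ for almost every $t>t_0$. Integration gives (2) for all $t>t_0-\bar u$, which proves (ii). If $t_0=-\infty$, letting $t\to-\infty$ gives $\mathbb E\Xi=0$, contradicting $\mathbb E\Xi<0$. This proves (i).

*Sufficiency.* Adding an atom at zero to the law of $\Xi$ preserves (2), so assume there is one. Choose $\bar u$ so that (2) holds for all $t>t_0-\bar u$. For large $b$ define $\bar v$ by

$$e^{\bar v}=\mathbb E[\Xi e^{b\Xi}]/|\mathbb E\Xi|.$$

Then $\bar v\to\infty$ as $b\to\infty$. Let $y$ have the law of $\Xi$ reweighted by $1/\sigma(\bar v-by)=1+e^{by-\bar v}$. This law is sub-Gaussian, and it has mean zero by the choice of $\bar v$. Let $A$ be the law of $(\bar u+y,\ \bar v-by)$.

The expectation of $y$ times (1) is proportional to $\Gamma(e^t)\mathbb E[\Xi f(t-\bar u-\Xi)]$, which vanishes almost everywhere. Together with $\mathbb Ey=0$, this gives $\mathbb E[y\mid Z]=0$.

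It remains to show that $P_\eta$ is not constant. Fix $y'<0$ in the support of $\Xi$, and fix $t>t_0-\bar u$ with $S(t-y')<S(t)$. If $P_\eta$ were almost surely constant, A1 and (1) would give

$$\sigma(\bar v-by')S(t-y')=\sigma(\bar v)S(t).$$

Both logistic factors tend to one as $b\to\infty$, so this fails for large $b$. Hence $A$ is hidden. ∎

*Proof of Corollary 1.* By (1) and $f'\in L^1$, each $F_j$ has a bounded continuous gradient.

Suppose two distinct indices give the same law. Their $u$-coordinates must differ, and integrating the equality of the functions $\sigma(v)f(t-u)$ on $(t_0,\infty)$ gives (4).

Suppose instead that a nonzero vector $(a,b)$ is orthogonal to all gradients at $(u,v)$. Then $a\sigma(v)f'(t-u)=b\sigma'(v)f(t-u)$ for almost every $t>t_0$. Since $S>0$ we have $a\ne0$. So $f$ is exponential on a half-line, and (4) holds again.

Thus a failure of A3 implies (4), and hence (ii). In (4) we have $c<1$, because $S\to0$. If $t_0=-\infty$, the identity would hold for all $t$, and letting $t\to-\infty$ would give $c=1$. So a failure of A3 also implies (i). The corollary now follows from Theorems 1 and 3. ∎

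### A.2 Proof of Theorem 2

We use a standard consequence of sub-Gaussian tails and a net over sparse unit vectors. If $Y_1,\dots,Y_n\in\mathbb R^p$ are independent and centered, with sub-Gaussian norm at most a constant, then

$$\mathbb E\Big\|\frac1n\sum_iY_i\Big\|_{(s)}^2\le C\Delta_n .\tag{5}$$

Put $\eta=W_0X$ and $B=Kr$. By A2 and Jensen's inequality over the rows of $W_0$, we have $\mathbb Ee^{\|\eta\|^2/B^2}\le2$. Also $\mathbb E(a^\top\tilde X)^2\le2K^2$ for unit $a$. Fix $\epsilon\in(0,1)$.

**Lemma 1.** *Let $\mathcal A$ be the set of laws $A$ such that $\mathbb E_Ae^{\|\eta\|^2/B^2}\le2/\epsilon$ and $\mathbb E\,\mathrm{TV}(P_\eta,P_{\eta'})\ge\epsilon$ for independent $\eta,\eta'\sim A$. If there is no hidden prior, there are $J_0$ and $\gamma>0$ such that*

$$\max_{j\le J_0}\|\mathrm{Cov}_A(\eta,F_j(\eta))\|>\gamma\quad\text{for all }A\in\mathcal A.$$

*Proof.* The set $\mathcal A$ is tight, and it is weakly closed by A1 and lower semicontinuity of the moment. It is therefore compact. Each covariance is continuous on $\mathcal A$ by uniform integrability. No member is hidden, so the open sets $\{A:\|\mathrm{Cov}_A(\eta,F_j)\|>1/l\}$, for $j,l\ge1$, cover $\mathcal A$. Take a finite subcover. ∎

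Let $J\ge J_0$ and $\delta=\tau^2$. Let $c_{\mathcal C,j}$ be the expectation of $\hat c_{\mathcal C,j}$ given the earlier batches. There are at most $dJM^J$ such vectors. By (5) and Markov's inequality, with probability at least $1-C\Delta_n$ all of them satisfy $\|\hat c-c\|_{(s)}\le\tau$. We work on this event.

*The algorithm stops.* At an update, $a^\top c_{\mathcal C,j}\ge2\tau$. Clipping does not increase the squared loss $\sum_j\mathbb E(T_j-g_j)^2$, so the update lowers this loss by at least

$$2\cdot\frac{\tau}{K^2}\cdot2\tau-\frac{\tau^2}{K^4}\cdot2K^2=\frac{2\tau^2}{K^2}.$$

The loss starts at no more than $J$. Hence the algorithm stops within $d$ rounds, and at that point every $\|c_{\mathcal C,j}\|_{(s)}\le4\tau$. Since $d$ is constant, the running time is $O(np)$.

*The output is accurate.* We have $\mathbb E|\mathbb E[T_j\mid X]-F_j(\eta)|\le\tau^2$. Using the intercept coordinate of $c_{\mathcal C,j}$, the sparsity of $W_0$ and Cauchy–Schwarz,

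$$|\mathbb E\,\mathbb 1_{\mathcal C}(F_j-g_j)|\le5\tau,\qquad\|\mathbb E\,\mathbb 1_{\mathcal C}(F_j-g_j)\eta\|\le4r\tau+B\tau\le5B\tau .$$

Write $\mathbb E_{\mathcal C}$ for expectation given $X\in\mathcal C$. Call a cell *good* if $\mathbb P(\mathcal C)\ge\epsilon M^{-J}$ and $\mathbb E_{\mathcal C}e^{\|\eta\|^2/B^2}\le2/\epsilon$. The other cells have total probability at most $2\epsilon$.

On a good cell, $g_j$ varies by at most $1/M$, so $|g_j-\mathbb E_{\mathcal C}F_j|\le6/(\epsilon M)$ there. Therefore

$$\|\mathrm{Cov}_{\mathcal C}(\eta,F_j)\|\le\|\mathbb E_{\mathcal C}(F_j-g_j)\eta\|+\|\mathbb E_{\mathcal C}(g_j-\mathbb E_{\mathcal C}F_j)\eta\|\le\frac{(5+6\sqrt{2/\epsilon})B}{\epsilon M}.$$

Choose $M\ge6/\epsilon^2$ large enough that this is at most $\gamma$. By Lemma 1, the law of $\eta$ on a good cell is not in $\mathcal A$. Hence $\mathbb E_{\mathcal C}|F_j-\mathbb E_{\mathcal C}F_j|\le\epsilon$, and so $\mathbb E_{\mathcal C}|F_j-g_j|\le2\epsilon$. Summing over cells gives $\mathrm{err}_j(g_j)\le4\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

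### A.3 Proof of Theorem 3

Since $\|\widehat W-W_0\|\le2r$, we may assume $\Delta_n$ is below a small constant and discard events of probability $O(\Delta_n)$. To simplify notation, let each half contain $n$ observations. For vectors $\zeta_i$ indexed by the second half, write $\|\zeta\|_n^2=n^{-1}\sum_i\|\zeta_i\|^2$.

*Constants.* Put

$$\kappa=\frac{\lambda}{8K^2}\le\frac18,\qquad s'=\min\{p,\lceil1+\kappa^{-2}\rceil s\},\qquad\psi(\nu)=C_0K\sqrt{\nu\log(e/\nu)},$$

where $C_0$ is a large absolute constant. Make the following choices in order.

1. Choose $\nu_1$ with $\psi(\nu_1)\le\kappa/12$, and set $R=(2Kr+2)/\sqrt{\nu_1}$.
2. By A3 and compactness, choose $J_1$ so that $\nabla F$ has rank $k$ on $\{\|\eta\|\le R\}$. Set $L=1+\sup\|G\|\cdot\sup\|\nabla F\|$.
3. Choose $\rho>0$ so that $\|G(\eta)\nabla F(\eta')-I\|\le\kappa/(24K)$ whenever $\|\eta\|\le R$ and $\|\eta'-\eta\|\le2\rho$.
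4. Choose $\nu_2$ with $L\psi(\nu_2)\le\kappa/12$.
5. Choose $\epsilon\in(0,1]$ with $4\epsilon^2+2K^2(5\epsilon/\kappa)^2\le\nu_2\rho^2$.

*Step 1: the preliminary index.* Choose $R'$ so that $4\,\mathbb E[\|\eta\|^2;\|\eta\|>R']\le\epsilon^2/3$ for all laws under A2. Let $d_F(\eta,\eta')=\sum_{j\le J_2}|F_j(\eta)-F_j(\eta')|$. By injectivity and compactness, there are $J_2$ and $h>0$ such that, on the ball of radius $R'$, $d_F(\eta,\eta')\le3h$ implies $\|\eta-\eta'\|\le\epsilon/2$. Take as grid an $h$-net of this ball for $d_F$.

If $\|\eta\|\le R'$ and $\sum_{j\le J_2}|g_j(X)-F_j(\eta)|\le h$, the triangle inequality gives $d_F(\hat\eta,\eta)\le3h$. Apply Theorem 2 with $J\ge J_2$ and accuracy $h\epsilon^2/(12J_2R'^2)$. Markov's inequality then gives

$$\mathbb E\|\hat\eta(X)-\eta\|^2\le\epsilon^2/3+\epsilon^2/4+\epsilon^2/3\le\epsilon^2.$$

Condition on the first half. Since $\hat\eta$ is bounded and $\eta$ is sub-Gaussian, Chebyshev's inequality gives $\|\hat\eta-\eta\|_n\le2\epsilon$ except with probability $C/n$.

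*Step 2: the design.* Except with probability $Ce^{-cn}$, every matrix $D$ with at most $3s'$ nonzero columns satisfies

$$\frac\lambda2\|D\|^2\le\|Dx\|_n^2\le2K^2\|D\|^2,\qquad\frac1n\sum_{i\in I}\|Dx_i\|^2\le\psi(\nu)^2\|D\|^2\tag{6}$$

for $\nu\in\{\nu_1,\nu_2\}$ and all sets with $|I|\le\nu n$.

It suffices to prove this for one row. Take a $1/4$-net of unit vectors on each support, which gives $e^{Cn\Delta_n}$ vectors in all. The first claim follows from Bernstein's inequality. For the second, A2 gives

$$\mathbb P\Big\{\sum_{i\in I}(a^\top x_i)^2>K^2t\Big\}\le2^{|I|}e^{-t},$$

and there are at most $(e/\nu)^{\nu n}$ sets $I$. Take $t$ to be a large multiple of $n\nu\log(e/\nu)$.

*Step 3: one iteration.* Let $\mathcal S$ be the support of $W_0$, and let $\mathcal K$ be the set of columns kept by $H_{s'}(V)$ for a matrix $V$. If $s'<p$, then

$$H_{s'}(V)-W_0=(V-W_0)_{\mathcal K\cup\mathcal S}-V_{\mathcal S\setminus\mathcal K},\qquad\|V_{\mathcal S\setminus\mathcal K}\|^2\le\frac s{s'-s}\|(V-W_0)_{\mathcal K\setminus\mathcal S}\|^2 .$$

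Hence $\|H_{s'}(V)-W_0\|\le(1+\kappa)\|(V-W_0)_{\mathcal K\cup\mathcal S}\|$. This also holds when $s'=p$.

Let $D=W-W_0$, and write the residuals in (3) as $\varrho_i=Dx_i+\zeta_i+\xi_i$. Restrict to the union of the supports of $W_0$, $W$ and the next iterate. There, by (6), the matrix $I-\widehat{\mathbb E}XX^\top/(2K^2)$ has operator norm at most $1-2\kappa$. The next error $D^+$ therefore satisfies

$$\|D^+\|\le(1-\kappa)\|D\|+2\|\zeta\|_n+2N,\qquad N=\Big\|\frac1n\sum_i\xi_ix_i^\top\Big\|_{(\min(3s',p))}.\tag{7}$$

In the first phase, take $\zeta_i=\eta_i-\hat\eta_i$ and $\xi_i=0$. Then (7) shows that this phase ends with $\|D\|\le5\epsilon/\kappa$.

*Step 4: the second phase.* Now take

$$\xi_i=G(\hat\eta_i)\{F(\eta_i)-T^{(i)}\},\qquad\zeta_i=G(\hat\eta_i)\{F(\eta_i+Dx_i)-F(\eta_i)\}-Dx_i ,$$

where $T^{(i)}$ is the vector $T$ for observation $i$. The $\xi_i$ are bounded, are centered given $x_i$, and do not depend on the iterate. So $\mathbb EN^2\le C\Delta_n$ by (5), and we may assume $N\le\epsilon$.

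Suppose $\|D\|\le5\epsilon/\kappa$, and divide the observations into three groups.

- Those with $\|\hat\eta_i\|>R$ number at most $\nu_1n$, because $\|\hat\eta\|_n\le2Kr+2$. They have $\zeta_i=-Dx_i$.
- Among the rest, those with $\|\hat\eta_i-\eta_i\|>\rho$ or $\|Dx_i\|>\rho$ number at most $\nu_2n$, by choice 5. They have $\|\zeta_i\|\le L\|Dx_i\|$.
- All others have $\|\zeta_i\|\le\kappa\|Dx_i\|/(24K)$, by choice 3 and integration along the segment from $\eta_i$ to $\eta_i+Dx_i$.

By (6), each group contributes at most $\kappa\|D\|/12$ to $\|\zeta\|_n$. Thus (7) becomes

$$\|D^+\|\le(1-\kappa/2)\|D\|+2N.$$

This preserves the bound $\|D\|\le5\epsilon/\kappa$. After $C\log n$ steps it gives $\|D\|\le n^{-1}+4N/\kappa$. The final projection does not increase the error. Squaring and taking expectations proves the theorem. ∎

### A.4 Proof of Theorem 4

With $\kappa$ as in the theorem, take $R_1=\lceil s_0^{1-\kappa/4}\rceil$, $k_1=\lceil s_0^{1-\kappa/2}\rceil$ and $p_0=s_0^3$. These satisfy the conditions of the Conjecture, and $n_1\ge s_0^{2-3\kappa/4}$. Let $a\in\mathbb R^{p_0}$ be the indicator of the planted columns divided by $\sqrt{s_0}$.

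**Lemma 2.** *Fix $\nu>0$ and a pair $(\xi,Z)$ with $\xi\in\mathbb R^k$ sub-Gaussian and $\mathbb E[\xi\mid Z]=0$. Let $\mathsf G$ be an independent standard Gaussian $k\times p_0$ matrix. A randomized polynomial-time map sends the binary matrix, up to total variation $o(1)$, to $n_1$ independent copies of*

- *$(\nu\mathsf G,Z)$ under the null hypothesis;*
- *$(\xi a^\top+\nu\mathsf G,Z)$ under the alternative, conditionally on $a$.*

*Proof.* Put $\mu=1/\log s_0$, and let $\varphi$ be the standard normal density. Replace each entry equal to one by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(y)-\varphi(y-\mu)\}_+$.

The expression in braces is negative only for $y>(\log2)/\mu$. So a fair bit is mapped to within $Ce^{-c/\mu^2}=s_0^{-\omega(1)}$ of $N(0,1)$. Up to total error $o(1)$, each group of rows is now an $R_1\times p_0$ matrix

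$$\mathsf Y=\mu\sqrt{s_0}\,e_{i^*}a^\top+\mathsf G_1,$$

where $i^*$ is the planted row and $\mathsf G_1$ is standard Gaussian. Under the null, the first term is absent.

For each group, draw independent labels $Z_1,\dots,Z_{R_1}$. Given these, draw $\xi_{li}\sim\mathrm{Law}(\xi\mid Z=Z_l)$ independently for $l,i\le R_1$. Let $\mathsf M$ be the $kR_1\times R_1$ matrix whose $i$th column stacks $\xi_{1i},\dots,\xi_{R_1i}$.

Choose $B$ with $\mathbb Ee^{\|\xi\|^2/B^2}\le2$. By Markov's inequality, with probability at least $1-1/n_1$, all $n_1$ labels satisfy $\mathbb E[e^{\|\xi\|^2/B^2}\mid Z=Z_l]\le2n_1^2$. Given such labels, each of the $k$ coordinate submatrices of $\mathsf M$ has independent entries with sub-Gaussian norm at most $C\sqrt{\log s_0}$. These entries are centered, because $\mathbb E[\xi\mid Z]=0$.

An $R_1\times R_1$ matrix with independent centered entries of sub-Gaussian norm at most $b$ has operator norm at most $Cb\sqrt{R_1}$, except with probability $2e^{-R_1}$ (Vershynin, 2018, Theorem 4.4.5). So with probability $1-o(1)$, in all groups,

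$$\|\mathsf M\|_{\rm op}\le C\sqrt{R_1\log s_0}\le L:=\nu\mu\sqrt{s_0}.$$

On this event, draw a fresh standard Gaussian matrix $\mathsf G_2$ and output

$$\frac{\mathsf M\mathsf Y+(L^2I-\mathsf M\mathsf M^\top)^{1/2}\mathsf G_2}{\mu\sqrt{s_0}}=\mathsf Me_{i^*}a^\top+\nu\mathsf G_3 .$$

Here $\mathsf G_3$ is standard Gaussian conditionally on $\mathsf M$, the labels, $i^*$ and $a$. Pair the $l$th block of $k$ rows with $Z_l$. The pairs $(\xi_{li^*},Z_l)$ are independent copies of $(\xi,Z)$, which proves the lemma. ∎

Let $A$ be a hidden prior with mean $\bar\eta$. Choose $j$ with $v_0=\mathrm{Var}_AF_j(\eta)>0$, and put $\bar F=\mathbb E_AF_j(\eta)$ and $\epsilon_0=v_0/2$. For a predictor $g$ define

$$\phi_g(x,z)=\{g(x)-\bar F\}\{\mathbb 1\{z\le t_j\}-\bar F\}.$$

This has mean zero when $Z$ has its marginal law and is independent of $X$. If instead $\eta\sim A$ and $Z\mid(\eta,X)\sim P_\eta$, then

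$$\mathbb E\phi_g=\mathbb E\{g(X)-\bar F\}\{F_j(\eta)-\bar F\}\ge v_0-\mathbb E|g(X)-F_j(\eta)|.\tag{8}$$

Apply Lemma 2 with $\xi=\eta-\bar\eta$ and $\nu\le1$. Let $X$ consist of an intercept and the entries of the output matrix. Under the alternative, define $W_0$ by

$$W_0X=\bar\eta+(\xi a^\top+\nu\mathsf G)a=\eta+\nu\mathsf Ga .$$

Then A2 holds with $s=1+ks_0$ and $p=1+kp_0\le s^3$, and with $K,r$ depending only on $A$. By convexity, the specification error is at most $\mathbb E\,\mathrm{TV}(P_\eta,P_{\eta+\nu\mathsf Ga})$. By A1 and dominated convergence, we can fix $\nu$ so that this is at most $\min(\delta,v_0/4)$.

Suppose an algorithm with the stated guarantee exists. Run it on at most half of the sample, which is possible because $s^{2-\kappa}\le n_1/2$ for large $s_0$. Reject the null if the average of $\phi_g$ over the other half exceeds $v_0/8$.

Under the null, this happens with probability $o(1)$. Under the alternative, (8) gives $\mathbb E\phi_g\ge v_0/4$ whenever the algorithm succeeds. The total error is therefore at most $1/3+o(1)$, contradicting the Conjecture. ∎

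### A.5 Proof of Theorem 5

Keep $j,v_0,\epsilon_0$ and $\phi_g$ from Section A.4, and put $\bar s=\min(s,\sqrt p)$. By taking $C$ large, we may assume that $\log(2Qs)/\bar s$ is small, and in particular that $s$ is large.

*The instances.* Write $\eta=\bar\eta+\Lambda U$, where $U\in\mathbb R^\ell$ is an affine function of $\eta$ with mean zero and identity covariance. Let $s_0=\lfloor(s-1)/\ell\rfloor$ and $q=\lfloor(p-1)/(\ell s_0)\rfloor$.

Draw a unit vector $a\in\mathbb R^{s_0q}$ as follows. Pick one position uniformly in each of $s_0$ blocks of length $q$, and fill these positions with a uniform point of the unit sphere in $\mathbb R^{s_0}$. Let $V_a$ be $a\otimes I_\ell$, padded with zeros to $p-1$ rows. Define $\mathbb P_a$ by

$$X=(1,X'),\qquad X'=V_aU+(I-V_aV_a^\top)\mathsf G,\qquad Z\sim P_\eta,$$

where $\mathsf G$ is an independent standard Gaussian vector. This law is exactly specified with $W_0=(\bar\eta,\Lambda V_a^\top)$. It satisfies A2 and $\mathbb EXX^\top=I$. Under the reference law $\mathbb P_0$, let $X'$ be standard Gaussian and independent of $Z$, which keeps its marginal law.

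*Overlaps.* For independent $a,a'$ put $\rho=a^\top a'$, so that $V_a^\top V_{a'}=\rho I$. Represent the two spherical vectors as normalized standard Gaussian vectors $w,w'$. Then

$$\|w\|\|w'\|\rho=\sum_{l\le s_0}B_lw_lw_l',$$

where the $B_l$ are independent Bernoulli$(1/q)$ variables. For $|t|\le1/2$, each summand has moment generating function $1+\{(1-t^2)^{-1/2}-1\}/q\le e^{t^2/q}$.

The two norms are independent of $\rho$, and $(\mathbb E\|w\|)^2\ge s_0/2$. Taking $t=\frac12\min(1,\sqrt{q/s_0})$, Jensen's inequality gives $\mathbb E\cosh(ts_0\rho/2)\le e^{1/4}$. Hence

$$\mathbb P(|\rho|>x)\le3e^{-c\bar sx}.\tag{9}$$

Moreover, $|\rho|$ is stochastically dominated by the absolute value of one coordinate of a uniform point on the sphere in $\mathbb R^{s_0}$. Therefore $\mathbb E(1-\rho^2)^{-\ell}\le C$.

*Hermite coefficients.* Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^\ell$. Hiding $m$ moments means that $\mathbb E[h_\alpha(U)\mid Z]=0$ for $1\le|\alpha|\le m$. Let $\mathcal I=\{\|U\|^2\le C\log s\}$, with $C$ chosen so that $\mathbb P(\mathcal I^c)\le s^{-8}$. Put

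$$b_\alpha(Z)=\mathbb E[h_\alpha(U)\mathbb 1_{\mathcal I}\mid Z]-\mathbb 1\{\alpha=0\},\qquad\chi(x)=\sum_\alpha x^{|\alpha|}\,\mathbb E\,b_\alpha(Z)^2 .$$

For $|\alpha|\le m$ we have $\mathbb Eb_\alpha^2\le\mathbb E[h_\alpha(U)^2\mathbb 1_{\mathcal I^c}]\le Cs^{-4}$. For the other terms, use $\mathbb Eb_\alpha^2\le\mathbb E[h_\alpha(U)^2\mathbb 1_{\mathcal I}]$ and Mehler's formula

$$\sum_\alpha x^{|\alpha|}h_\alpha(U)^2=(1-x^2)^{-\ell/2}\exp\{x\|U\|^2/(1+x)\},\qquad0\le x<1 .$$

At a small fixed $x$ the right side is integrable, since $U$ is sub-Gaussian. On $\mathcal I$ its exponential factor is at most $s^C$. Thus

$$\chi(x)\le C(s^{-4}+x^{m+1})\ \text{ for }x\le c,\qquad\chi(x)\le s^C(1-x^2)^{-\ell/2}\ \text{ for }x<1.\tag{10}$$

*Mixtures are close to $\mathbb P_0$.* Let $\mathcal B$ be a set of vectors $a$ with probability at least $\pi_0=1/(20Q+20)$. Let $\mathbb P_{\mathcal B}$ be the average of $\mathbb P_a$ over $\mathcal B$.

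Restrict $\mathbb P_a$ to $\mathcal I$, and replace $X'$ by $tX'+\sqrt{1-t^2}\,\mathsf G'$, where $0<t<1$ and $\mathsf G'$ is fresh Gaussian noise. By Mehler's expansion, the resulting measure has density

$$1+\sum_\alpha t^{|\alpha|}b_\alpha(z)h_\alpha(V_a^\top x')$$

with respect to $\mathbb P_0$. Also $\mathbb E_0[h_\alpha(V_a^\top X')h_{\alpha'}(V_{a'}^\top X')]=\rho^{|\alpha|}\mathbb 1\{\alpha=\alpha'\}$. So the average of these densities over $\mathcal B$ has squared $L^2(\mathbb P_0)$ distance from one at most $\mathbb E[\chi(|\rho|)\mid a,a'\in\mathcal B]$.

Split this expectation at $\rho_0=C'\log(2Qs)/\bar s$. By (9), (10) and Cauchy–Schwarz, for large $C'$ it is at most

$$C(s^{-4}+\rho_0^{m+1})+C\pi_0^{-2}s^Ce^{-c\bar s\rho_0/2}\le C\rho_0^{m+1}.$$

Now let $t\to1$. Total variation is lower semicontinuous under weak convergence, and the discarded event has probability at most $s^{-8}$. Hence $|\mathbb E_{\mathcal B}\phi-\mathbb E_0\phi|\le\tau_0$ for every $|\phi|\le1$.

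In particular, neither set $\{a:\pm(\mathbb E_a\phi-\mathbb E_0\phi)>\tau_0\}$ can have probability $\pi_0$ or more. So for each query $\phi$,

$$\mathbb P\{a:|\mathbb E_a\phi-\mathbb E_0\phi|>\tau_0\}\le\frac1{10(Q+1)}.\tag{11}$$

*Conclusion.* Fix the algorithm's random bits and answer each query by $\mathbb E_0\phi$. This determines its $Q$ queries and its output $g$. Apply (11) to these queries and to $\phi_g$. With probability at least $0.9$ over $a$, all answers are valid and $\mathbb E_a\phi_g\le\tau_0$. Then (8) gives $\mathrm{err}_j(g)\ge v_0-\tau_0\ge\epsilon_0$. Averaging over the random bits yields a single $a$ with the required property. ∎

### A.6 Proof of Proposition 1

**(a)** Let $\Psi$ be a continuous vector-valued function on a closed disc $\mathbb D\subset\mathbb R^2$. Suppose no $b\ne0$ satisfies $b^\top\Psi\le0$ throughout $\mathbb D$. Then $\int_{\mathbb D}e^{b^\top\Psi}$ tends to infinity with $\|b\|$, so it has a minimizer. At the minimizer, the density proportional to $e^{b^\top\Psi}$ gives $\Psi$ mean zero.

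Suppose $S(t)=ce^{-\alpha t}$ for $t>t_*$, and take $\mathbb D\subset\{u<t_0-t_*\}$. On $\mathbb D$, formula (1) makes $P_\eta$ a nonconstant affine function of $q(\eta)=\sigma(v)e^{\alpha u}$. Let $q_0$ be the value of $q$ at the center. Let $\Psi$ consist of $q-q_0$ times the six monomials of degree at most two. A positive density on $\mathbb D$ with $\mathbb E\Psi=0$ then hides two moments.

To check the hypothesis on $\Psi$, suppose $(q-q_0)\mathsf Q\le0$ on $\mathbb D$ for a polynomial $\mathsf Q$ of degree at most two. The factor $q-q_0$ changes sign across the curve

$$u=u_\infty+\alpha^{-1}\log(1+e^{-v}),\qquad u_\infty=\alpha^{-1}\log q_0 .$$

So $\mathsf Q$ vanishes on an arc of this curve, and by analyticity on all of it. As $v\to\infty$ the curve approaches the line $u=u_\infty$ exponentially fast, so $\mathsf Q$ vanishes on that line too. Thus $\mathsf Q$ is $u-u_\infty$ times an affine function that vanishes on the curve. The curve is not straight, so $\mathsf Q=0$.

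For the second claim, let $\Gamma(y)=\mathbb 1\{y\ge1\}$ and

$$f(t)=ce^{-t}(1+e^{-t}\cos\omega t)\quad\text{for }t\ge0,$$

extended to an absolutely continuous density with integrable derivative. The two terms of $S$ decay at different rates, so (4) fails. By Section A.1, A3 holds.

On a disc in $\{u<0\}$, the law $P_\eta$ is an affine function of $q=\sigma(v)e^u$, $qe^u\cos\omega u$ and $qe^u\sin\omega u$. Let $\Psi_\omega$ consist of $q-q_0$ and the two oscillating functions, each multiplied by the six monomials. It suffices to verify the hypothesis on $\Psi_\omega$ for some $\omega$.

If it always failed, there would be unit vectors $b_\omega$ with $h_\omega=b_\omega^\top\Psi_\omega\le0$. Pass to a sequence $\omega\to\infty$ along which $b_\omega$ converges. The limit gives three quadratics $\mathsf Q_0,\mathsf Q_1,\mathsf Q_2$, not all zero.

By the Riemann–Lebesgue lemma, $h_\omega$ converges weakly to $(q-q_0)\mathsf Q_0$, which must be nonpositive. So $\mathsf Q_0=0$ by the first part, and $\int|h_\omega|=-\int h_\omega\to0$. But the $h_\omega$ are uniformly bounded, and

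$$\int h_\omega^2\to\frac12\int q^2e^{2u}(\mathsf Q_1^2+\mathsf Q_2^2)>0,$$

a contradiction.

**(b)** Suppose $\mathbb E[\eta\mid Z]$ is constant. Since $P_\eta(Z=0)=1-\sigma(v)$, we get $\mathrm{Cov}(v,\sigma(v))=0$, so $v$ is constant. For each $y\ge0$, the probability $P_\eta(Z>y)$ is then a nondecreasing function of $u$ that is uncorrelated with $u$. It is therefore almost surely constant, and so is $P_\eta$.

**(c)** The two nonzero labels have probabilities $\sigma(v)q_1(u)$ and $\sigma(v)q_2(u)$, where the ratio

$$\ell(u)=\frac{q_2(u)}{q_1(u)}=\frac{\int_{y_1}^\infty\Gamma(y)e^{-(y-y_1)e^{-u}}dy}{\int_0^{y_1}\Gamma(y)e^{(y_1-y)e^{-u}}dy}$$

is strictly increasing. If the posterior mean of $\eta$ is constant, then

$$\mathbb E[(u-\bar u)\,\sigma(v)\,q_1(u)\{\ell(u)-\ell(\bar u)\}]=0.$$

The integrand is positive unless $u=\bar u$, so $u$ is constant. Then $v$ is constant as well, as in Section A.1.

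**(d)** The recorded label equals one with probability $\sigma(v)\sigma(u+\log\lambda_\epsilon)$. Let $(\xi,Z)$ take the values $(0,1),(0,0),(1,0),(-1,0)$ with probabilities proportional to $1,1,\sqrt e,\sqrt e$. Then $\mathbb E[\xi\mid Z]=0$, so Lemma 2 applies to this scalar $\xi$ with $\nu=1$.

Put $X=(1,X')$, where $X'=\xi a+\mathsf G$, and let $y=a^\top X'$. Bayes' rule gives

$$\mathbb P(Z=1\mid X)=\frac1{2+e^y+e^{-y}}=\sigma(y)\sigma(-y).$$

This is exactly the model, with $v=y$ and $u=-y-\log\lambda_\epsilon$. The design satisfies A2 and $\mathbb EXX^\top\succeq I$. The test of Section A.4 now applies with $\eta=W_0X$ and $v_0=\mathrm{Var}\{\sigma(y)\sigma(-y)\}>0$. ∎
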